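# Sharp Rates for Averaging Modes with an Application to Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The payoff of a modal bandit is a sum of modes, yet guarantees for mode estimation treat one density at a time. We ask whether the errors of mode estimates can be made to average out. Given $m$ samples from each of $K$ unrelated $s$-Hölder densities on $\mathbb R^D$, we show that the average of their modes is, up to constants, as hard to estimate as a single mode from
$$\min\{Km,\ m^{s-1}\Lambda^{s+1+D}\}$$
samples, where $\Lambda=\min\{m,\,1+\log_+(K/m^{s-2})\}$. For $s=2$ and $D=1$, the minimax error is $m^{-1/5}(\log eK)^{-4/5}$ until it reaches $1/m$, where it stops. We also show that the least worst-case bias of a mode estimator has order $m^{-(s-1)}$. Finally, we determine the minimax regret of modal bandits in which a hidden context moves the modes every $m$ rounds.

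## 1 INTRODUCTION

Mode estimation has a long history (Parzen, 1962; Chernoff, 1964; Tsybakov, 1990; Dasgupta and Kpotufe, 2014), with uses in clustering and regression (see Chacón, 2020). Pacchiano, Jiang and Jordan (2020) brought it to sequential decisions through *modal bandits*, in which an arm is valued by the mode of its reward density.

Their regret adds up modes. They also define an empirical regret that adds up sample modes, and they compare the two by summing the estimation errors of the individual arms. For means this step would be wasteful, because sample means are unbiased and their errors cancel. Can the errors of mode estimates be made to cancel too?

The question also governs a setting that motivates their work, where rewards depend on a hidden, non-stationary context. They discuss contexts that leave the modes in place. If the context moves the modes, the learner must compare arms by their average modes, with only a few samples under each context. Pooling the samples does not help, since the mode of a mixture is not the average of the modes.

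**Definition 1.1 (Value).** Given a score function $r:\mathbb R^D\to\mathbb R$, the value of a density $f$ with a unique global maximizer is $v(f)=r(\mathrm{mode}(f))$.

**Definition 1.2 (Average modal reward).** The average modal reward of densities $f_1,\dots,f_K$ is $\bar v=K^{-1}\sum_i v(f_i)$.

We observe $m$ independent samples from each $f_i$, and assume no relation between the densities. For smoothness $s\ge2$, write
$$\sigma=s-1,\qquad q=2s+D=2\sigma+D+2 .$$
Our results are expressed through the rate
$$\varepsilon(K,m)=\big(\min\{Km,\ m^{\sigma}\Lambda^{q-\sigma}\}\big)^{-\sigma/q},\qquad \Lambda=\min\Big\{m,\ 1+\log_+\frac{K}{m^{\sigma-1}}\Big\}.$$
It has three regimes.

| Number of densities | Order of $\varepsilon(K,m)$ | Gain from more densities |
|---|---|---|
| $K\le m^{\sigma-1}$ | $(Km)^{-\sigma/q}$ | as if all densities were equal |
| $m^{\sigma-1}\le K\le m^{\sigma-1}e^m$ | $m^{-\sigma^2/q}\,\big(\log(eK/m^{\sigma-1})\big)^{-\sigma(q-\sigma)/q}$ | logarithmic |
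| $K\ge m^{\sigma-1}e^m$ | $m^{-\sigma}$ | none |

## 2 CONTRIBUTIONS AND RELATED WORK

### 2.1 Mode Estimation

The minimax rate for one mode is $m^{-\sigma/q}=\varepsilon(1,m)$ (Tsybakov, 1990). Donoho and Liu (1991), Dasgupta and Kpotufe (2014) and Arias-Castro, Qiao and Zheng (2022) give related rates under other local conditions. Applied to each density separately, these guarantees give an error bound for $\bar v$ that does not improve with $K$. We know of no earlier minimax analysis for growing $K$.

- In Section 3 we construct a mode estimator whose bias can be pushed far below the single-mode rate (Theorem 3.1). We also construct priors showing that its cost in variance is unavoidable (Theorem 3.3).
- In Section 4 we deduce that $\varepsilon(K,m)$ is the minimax error for $\bar v$, up to constants, for all $K$ and $m$ (Theorem 4.1).

### 2.2 Modal Bandits

In Section 5 an adversary replaces the reward densities every $m$ rounds. Over $n$ such episodes with $K$ arms, the minimax regret has order $\sqrt{Kn}+n\,\varepsilon(n/K,m)$ (Theorem 5.1). The strategy feeds our estimator to the heavy-tailed adversarial bandit method of Zhao, Ito and Li (2025).

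### 2.3 Other approaches to bias reduction

Banerjee, Durot and Sen (2019) study averages of non-standard estimators over splits of one sample. They identify bias as the obstacle, and show that averaging isotonic estimators worsens the maximal risk. Volgushev, Chao and Cheng (2019) study the permissible number of splits in quantile regression. Both analyze particular estimators under a common distribution.

We follow the scheme of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011): estimate an approximation of the functional without bias, and prove lower bounds by moment matching. This scheme often multiplies the effective sample size by one logarithm (Jiao et al., 2015; Wu and Yang, 2016). For modes with $s=2$, the factor is $(\log K)^{3+D}$. Koltchinskii and Zhilova (2021) treat functionals that are smooth in the norm in which the noise is measured. Higher derivatives of the mode involve derivatives of $f$ that cannot be estimated uniformly over our class.

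Our estimator uses Kac's (1943) integral formula for roots and the deconvolution idea of Stefanski and Carroll (1990). The new ingredients are a joint truncation across all bandwidths in the upper bound, and the coupling of two bumps of different widths in the lower bound.

## 3 MODE ESTIMATION

### 3.1 Algorithm and analysis

The norm $\|\cdot\|_{\mathcal H^\alpha}$ bounds the derivatives of order at most $\lceil\alpha\rceil-1$, together with the Hölder constant of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. Thus $\mathcal H^1$ consists of the bounded Lipschitz functions.

**Assumption A1 (Modal structure).** The class $\mathcal F$ consists of the densities $f$ on $\mathbb R^D$ with $\|f\|_{\mathcal H^s}\le L$ that have a mode $\theta\in[0,1]^D$ such that:

- $f(x)+|x|^2/(2L)$ is concave on $B(\theta,1/L)$;
- $f(x)\le f(\theta)-\min\{|x-\theta|,1/L\}^2/(2L)$ for all $x$.

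We take $L$ larger than a constant depending on $s$ and $D$.

**Assumption A2 (Score).** The score $r$ belongs to $\mathcal H^\sigma$ and is not constant on $[0,1]^D$.

The case $s=2$ is a uniform version of the setting of Pacchiano et al. (2020), with a nondegenerate peak and a Lipschitz score. For every $s$, the score may equal a coordinate function on the cube. Constants $c,C>0$ depend only on $s,D,L,r$ and may change between lines.

The estimator rests on three ideas.

1. We follow the zero of the smoothed gradient as the bandwidth is repeatedly halved. This writes $v(f)$ as a sum of small increments.
2. We replace evaluation at the unknown zero by integration against a band-limited kernel. The result has an unbiased estimator.
3. That estimator is too noisy. We therefore mark the $i$-th bandwidth by $z^i$ and keep only low powers of $z$.

Fix $\phi\in C_c^\infty(B(0,1))$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. If $s=2$, take $\phi\ge0$. Fix a real even function $\beta\in C_c^\infty(B(0,1))$ that equals $(2\pi)^{-D}$ near the origin. Given $N\ge1$ and an integer $J\ge0$, put
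$$b_j=2^{-j}(N/m)^{1/q},\qquad b=b_J,\qquad w_j=\sqrt{b\,b_j},\qquad \phi_j=b_j^{-D}\phi(\cdot/b_j).$$
Let $r_j=r*\phi_j$, $r_{-1}=r_0$, and $R_j(x,t)=(1-t)r_{j-1}(x)+t\,r_j(x)$.

Given a pilot estimate $\tilde x$, define the following vector functions of a sample point $y$. Their parameters are $x\in\mathbb R^D$, $t\in[0,1]$ and $z,\zeta\in\mathbb C$. First,
$$\Delta_0(y)=\nabla\phi_0(\tilde x-y),\qquad \Psi_0(y)=\nabla\phi_0(x-y)-(1-t)\Delta_0(y).$$
For $j\ge1$,
$$\Delta_j(y)=\nabla(\phi_j-\phi_{j-1})(x-y),\qquad \Psi_j(y)=\nabla\phi_0(x-y)+\zeta\Big(\sum_{i=1}^{j-1}z^i\Delta_i(y)+t\,z^j\Delta_j(y)\Big).$$
The parameter $\zeta$ is needed only in the analysis. We write $[z^\ell]$ for the coefficient of $z^\ell$.

**Algorithm 1: Estimating the value with small bias**

*Input:* $N$, $J$ and $m$ samples. Let $m'=\lfloor m/(2D+8)\rfloor$, and let $C_1$ be a large constant.

1. Compute the pilot $\tilde x$ of Lemma A.1 from $\lfloor m/2\rfloor$ samples. Let $B=B(\tilde x,1/(2L))$.
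2. Draw a Poisson number with mean $m'$. If it exceeds $4m'$, return $0$. Otherwise take a fresh batch $S_0$ of that size, and fresh batches $S_1,\dots,S_D$ of size $m'$.
3. For $0\le j\le J$, form the $(D+1)\times(D+1)$ matrix $\widehat M_j$. For $k\le D$, row $k$ is the average of $-(\nabla_x\Psi_{j,k},\,\Delta_{j,k})$ over $S_k$, where the second index denotes a coordinate. The last row is $(\nabla_xR_j,\,\partial_tR_j)$.
4. Form the real polynomials in $(z,\zeta)$
$$\widehat\kappa_j=w_j^{-D}\int\beta(\xi)\prod_{y\in S_0}\Big(1+\frac{\mathrm i\,\xi\cdot\Psi_j(y)}{m'w_j}\Big)d\xi,\qquad \widehat A_j(z,\zeta)=\int_0^1\!\!\int_B\widehat\kappa_j\det\widehat M_j\,dx\,dt .$$
5. With $\ell_j=J-j+\lceil C_1N\rceil$, return
$$\widehat v=r_0(\tilde x)+\sum_{j=0}^J\sum_{\ell=0}^{\ell_j}[z^\ell]\,\widehat A_j(z,1).$$

**Theorem 3.1 (Bias reduction).** There is $c_0>0$ such that the following holds. If $1\le N\le c_0m$ and $b\ge b_0^\sigma/N$, then for every $f\in\mathcal F$,
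$$|\mathbb E\widehat v-v(f)|\le Cb^\sigma,\qquad \mathbb E\big(\widehat v-v(f)\big)^2\le\frac{e^{CN}}{m\,b^{D+2}} .$$

The proof is in Appendix A. For $N=1$, these are the bias and variance of a *linear* kernel estimator of $\nabla f$ at a known point. They remain available for the mode until the bandwidth is as small as the error of the pilot.

**Corollary 3.2.** For every real $K\ge1$ and integer $m\ge1$, some estimator based on $m$ samples has bias at most $C\varepsilon(K,m)$ and mean squared error at most $CK\varepsilon(K,m)^2$, uniformly over $\mathcal F$.

*Proof.* If $m<1/c_0$, return $0$, noting that $\varepsilon(K,m)\ge m^{-\sigma}$. Assume now that $m\ge1/c_0$.

If $K\le m^{\sigma-1}$, take $N=1$ and the largest $J$ with $b\ge(Km)^{-1/q}$. Then $b\ge m^{-\sigma/q}=b_0^\sigma$. The mean squared error is at most $Cb^{2\sigma}/(mb^q)\le CKb^{2\sigma}$.

Otherwise take $N=\max\{1,c\Lambda\}$ with $c$ small, and the largest $J$ with $b\ge b_0^\sigma/N=(m^\sigma N^{q-\sigma})^{-1/q}$. The mean squared error is at most
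$$e^{CN}N^{q-\sigma}m^{\sigma-1}b^{2\sigma}\le Ce^\Lambda m^{\sigma-1}b^{2\sigma}\le CKb^{2\sigma}.$$
In both cases $b^\sigma\le C\varepsilon(K,m)$. ∎

### 3.2 Limits of Bias Reduction

For priors $\Pi_\pm$ on $\mathcal F$, write
$$Q_\pm=\int f^{\otimes m}\,d\Pi_\pm(f),\qquad \delta=\mathbb E_{\Pi_+}v-\mathbb E_{\Pi_-}v .$$

**Theorem 3.3 (Indistinguishable priors).** For every real $K\ge1$ and integer $m\ge1$, there are finitely supported priors with
$$\delta\ge c\,\varepsilon(K,m),\qquad \chi^2(Q_-\|Q_+)\le\frac1{100K},\qquad \mathrm{Var}_{\Pi_\pm}(v)\le\frac{K\delta^2}{400}.$$
There are also finitely supported priors with $Q_+=Q_-$ and $\delta\ge c\,m^{-\sigma}$.

The proof is in Appendix B, and its idea explains the exponent $\sigma^2/q$. A bump of width $h=(N/m)^{1/q}$ moves the mode across a window of length $\tau=h^\sigma$. Up to an error exponentially small in $N$, the data reveal only $N$ moments of its position. So the position cannot be resolved below $\tau/N$. A second bump, of width $\tau/N$, then shifts the mode by up to $(\tau/N)^\sigma$, in a way that depends on the unresolved position.

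**Corollary 3.4 (Least bias).** Over all integrable estimators based on $m$ samples,
$$\inf_{\widehat v}\ \sup_{f\in\mathcal F}|\mathbb E_f\widehat v-v(f)|\asymp m^{-(s-1)}.$$

*Proof.* For the upper bound, use Corollary 3.2 with $K$ large. For the lower bound, any estimator has the same expectation under $Q_+=Q_-$, so its worst-case bias is at least $\delta/2$. ∎

## 4 AVERAGE MODAL REWARD

**Theorem 4.1 (Averaging modes).** For all integers $K,m\ge1$,
$$\inf_{\widehat V}\ \sup_{f_1,\dots,f_K\in\mathcal F}\big(\mathbb E(\widehat V-\bar v)^2\big)^{1/2}\asymp\varepsilon(K,m),$$
where the infimum is over all estimators based on the $Km$ samples.

*Proof.* Apply Corollary 3.2 to each density and average. The bias is at most $C\varepsilon(K,m)$ and the variance is at most $C\varepsilon(K,m)^2$.

For the lower bound, draw $f_1,\dots,f_K$ independently, either all from $\Pi_+$ or all from $\Pi_-$. The two laws of the data have relative entropy at most $1/100$, hence total variation distance at most $0.08$. So, for one of the signs, $|\widehat V-\mathbb E_{\Pi_\pm}v|\ge\delta/2$ with probability at least $0.46$. By Chebyshev's inequality, $|\bar v-\mathbb E_{\Pi_\pm}v|\ge\delta/4$ with probability at most $0.04$. Thus $|\widehat V-\bar v|\ge\delta/4$ with probability at least $0.42$. ∎

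**Remark 4.2.** For means, the corresponding error is $(Km)^{-1/2}$ for all $K$. For modes with $s=2$, it is
$$\max\Big\{m^{-\frac1{4+D}}(\log eK)^{-\frac{3+D}{4+D}},\ \frac1m\Big\}.$$
Adding up per-arm errors therefore loses exactly a power of a logarithm at this smoothness. For $s>2$ it can lose a polynomial factor. For instance, with $s=3$, $D=1$ and $K=m$, the error falls from $m^{-2/7}$ to $m^{-4/7}$.

## 5 REGRET ANALYSIS

There are now $K$ arms and $n$ episodes of $m$ rounds each. A hidden context fixes the reward densities within an episode and changes arbitrarily between episodes. Formally, the environment chooses densities $f_{i,t}\in\mathcal F$ in advance. In episode $t$, the learner commits to an arm $I_t$ and observes $m$ independent rewards from $f_{I_t,t}$. The regret is
$$\mathcal R(n)=\max_i\sum_{t=1}^nv(f_{i,t})-\mathbb E\sum_{t=1}^nv(f_{I_t,t}).$$

**Algorithm 2: Non-stationary modal bandit strategy**

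*Input:* $n$, $m$, $K$. Let $V=C\big(1+(n/K)\,\varepsilon(n/K,m)^2\big)$ and $\eta=(8nV)^{-1/2}$. For $t=1,\dots,n$:

1. Let $p_t$ minimize $\eta\sum_{t'<t}\langle p,\ell_{t'}\rangle-2\sum_i\sqrt{p_i}$ over the simplex. Draw $I_t\sim p_t$.
2. From the $m$ rewards, compute the estimate $Z_t$ of Corollary 3.2, with $n/K$ in place of $K$.
3. For each arm $i$, set
$$\ell_{t,i}=-\frac{Z_t}{p_{t,i}}\,\mathbf 1\Big\{I_t=i,\ |Z_t|\le\frac{\sqrt{p_{t,i}}}{2\eta}\Big\}-\frac{2\eta V}{\sqrt{p_{t,i}}}.$$

**Theorem 5.1 (Minimax regret).** For $2\le K\le n$ and $m\ge1$, the minimax regret has order
$$\sqrt{Kn}+n\,\varepsilon(n/K,m),$$
and Algorithm 2 attains it. The lower bound already holds for i.i.d. contexts.

The proof is in Appendix C.

**Remark 5.2.** For means, the regret has order $\sqrt{Kn}$ even when $m=1$. For modes and fixed $m$, the regret per episode stays of order $m^{-(s-1)}$ as $n\to\infty$. Vanishing average regret is possible exactly when both $n/K$ and the lifetime $m$ of a context tend to infinity.

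## 6 CONCLUSION

The errors of mode estimates can be made to average out fully over up to $m^{s-2}$ densities. Beyond that they average out only logarithmically, and eventually not at all. The same rate gives the least bias of a mode estimator and the regret of modal bandits whose modes move. Our algorithms use the values of $s$ and $L$, and we have not studied their behavior under contamination. Adapting to unknown smoothness is a natural next question.

## A Proofs of Mode Estimation Results

We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The pilot is a batched form of Tsybakov's (1990) recursive estimator.

**Lemma A.1 (Pilot).** Fix $\eta_0\in(0,1/L)$. There is an estimator $\tilde x\in[0,1]^D$ based on $\lfloor m/2\rfloor$ samples such that, uniformly over $\mathcal F$,
$$\|\tilde x-\theta\|_2\le Cm^{-\sigma/q},\qquad \mathbb P(|\tilde x-\theta|>\eta_0)\le Ce^{-cm}.$$

*Proof.* We may assume $m$ is large. Take an $h$-net of the cube, with $h$ a small constant. Using half of the available samples, let $y_0$ be the net point with the most samples within distance $h$.

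The average of $f$ over this ball is at least $f(\theta)-Ch$ for the net point nearest $\theta$. It is at most $f(\theta)-\eta_0^2/(8L)+Ch$ for net points farther than $\eta_0/2$ from $\theta$. By Hoeffding's inequality, $|y_0-\theta|\le\eta_0/2$ except with probability $Ce^{-cm}$. On this event, the convex set $S=\bar B(y_0,\eta_0/2)\cap[0,1]^D$ contains $\theta$ and lies within distance $\eta_0$ of it.

Strong concavity and the Lipschitz gradient give constants $\gamma>0$ and $\varrho\in(0,1)$ with $|y+\gamma\nabla f(y)-\theta|\le\varrho|y-\theta|$ on $S$. Run gradient ascent from $y_0$ with step $\gamma$, projecting onto $S$. At step $i$, estimate the gradient from $n_i=\lceil\varrho^{-i}\rceil$ fresh samples, with kernel $\phi$ and bandwidth $n_i^{-1/q}$. The bias and standard deviation are both at most $Cn_i^{-\sigma/q}$. Conditionally on $y_0$,
$$\|y_i-\theta\|_2\le\varrho\,\|y_{i-1}-\theta\|_2+C\varrho^{i\sigma/q}.$$
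Since $\sigma/q<1$, this gives $\|y_i-\theta\|_2\le C\varrho^{i\sigma/q}$. The samples last until $\varrho^{-i}\ge cm$. Return the last iterate. ∎

**Lemma A.2.** Let $U$ be a random entire function on $\mathbb C^D$ with $\|U(\xi)\|_2\le M$ for $|\xi|\le2$. Then for all $y\in\mathbb R^D$,
$$\Big\|\int\beta(\xi)e^{\mathrm i\xi\cdot y}U(\xi)\,d\xi\Big\|_2\le CM(1+|y|)^{-D-1}.$$

*Proof.* By Cauchy's formula and Minkowski's inequality, the derivatives of $U$ of order at most $D+1$ have norm at most $CM$ on the unit ball. For $|y|>1$, integrate by parts $D+1$ times in the direction of $y$. ∎

### Proof of Theorem 3.1

We first express $v(f)$ through integrals (Steps 1 and 2). We then bound these integrals for complex $z,\zeta$ (Step 3), control the truncation (Step 4), and treat two rare events (Step 5).

Fix a small constant $\eta_0$. The constant $c_0$ is chosen last, and makes $b_0\le c_0^{1/q}$ small. In Steps 1–4 we condition on $\tilde x$ and assume $|\tilde x-\theta|\le\eta_0$. We also allow $S_0$ to have unrestricted Poisson size, and call the resulting estimator $\widehat v_\infty$. Write $P\psi=\int\psi f$.

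**Step 1: A telescoping identity.** Let $g_j=\nabla(f*\phi_j)$ and $d_j=P\Delta_j$. Thus $d_j=g_j-g_{j-1}$ for $j\ge1$, and $d_0$ is the constant $g_0(\tilde x)$. Put
$$a_0=b_0^\sigma+|\tilde x-\theta|,\qquad a_j=b_j^\sigma\quad(j\ge1).$$
Both $\nabla f$ and $r$ are Lipschitz and lie in $\mathcal H^\sigma$, and $\nabla f(\theta)=0$. Taylor expansion and the vanishing moments of $\phi$ give the following uniform bounds, for each fixed $k\ge0$:
$$\begin{aligned}
|g_j-\nabla f|+|r_j-r|&\le Cb_j^\sigma,\\
|\nabla^{k+1}g_j|+|\nabla^{k+1}r_j|&\le C_kb_j^{-k},\\
|\nabla^kd_j|+|\nabla^k(r_j-r_{j-1})|&\le C_ka_jb_j^{-k}.
\end{aligned}\tag{1}$$

Moreover, $-\nabla g_j\succeq I/(2L)$ on $B$. For $s=2$, this holds because $\phi\ge0$ and $B+B(0,b_0)\subseteq B(\theta,1/L)$. For $s>2$, it follows from $|\nabla g_j-\nabla^2f|\le Cb_0^{\min\{1,s-2\}}$.

Fix $j$ and $t$, and let
$$G=g_j-(1-t)d_j,\qquad H=-\nabla_xG .$$
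Then $G$ is the value of $P\Psi_j$ at $z=\zeta=1$. On $B$ we have $I/(2L)\preceq H\preceq CI$, and $|G(\tilde x)|\le C(\eta_0+b_0^\sigma)$. As the gradient of a strongly concave function, $G$ is a diffeomorphism of $B$ onto a set containing $B(G(\tilde x),1/(4L^2))$. This set contains $B(0,c)$.

Let $\vartheta_j(t)$ be the zero of $G$ in $B$. It satisfies $\dot\vartheta_j=H^{-1}d_j$. Hence $\frac d{dt}R_j(\vartheta_j(t),t)=\Gamma_{j,t}(0)$, where
$$\Gamma_{j,t}=\big(\partial_tR_j+\nabla_xR_j^\top H^{-1}d_j\big)\circ G^{-1}.$$
The paths $\vartheta_0,\dots,\vartheta_J$ join end to end, starting at $\tilde x$. Their endpoint satisfies $|\vartheta_J(1)-\theta|\le2L|g_J(\theta)|\le Cb^\sigma$. Therefore
$$\Big|v(f)-r_0(\tilde x)-\sum_{j=0}^J\int_0^1\Gamma_{j,t}(0)\,dt\Big|\le Cb^\sigma.\tag{2}$$

**Step 2: Replacing the zero by an integral.** For fixed $j$, write $u=J-j$ and $w=w_j$, so that $w/b=b_j/w=2^{u/2}$. Let
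$$\kappa_w(y)=w^{-D}\int\beta(\xi)e^{\mathrm i\xi\cdot y/w}d\xi .$$
This function is entire. On $\mathbb R^D$ it is a Schwartz function with integral one, and all its other moments vanish.

For a bounded complex function $\psi$, the Poisson generating functional gives
$$\mathbb E\prod_{y\in S_0}\Big(1+\frac{\psi(y)}{m'}\Big)=e^{P\psi},\qquad \mathbb E\prod_{y\in S_0}\Big|1+\frac{\psi(y)}{m'}\Big|^2=e^{2\operatorname{Re}P\psi+P|\psi|^2/m'}.\tag{3}$$
Thus $\mathbb E\widehat\kappa_j=\kappa_w(P\Psi_j)$. The rows of $\widehat M_j$ are independent of each other and of $S_0$. With $M_j=\mathbb E\widehat M_j$, it follows that
$$A_j(z,\zeta):=\mathbb E\widehat A_j(z,\zeta)=\int_0^1\!\!\int_B\kappa_w(P\Psi_j)\det M_j\,dx\,dt .$$
At $z=\zeta=1$, the Schur complement formula gives $\det M_j=(\Gamma_{j,t}\circ G)\det H$. Changing variables,
$$A_j(1,1)=\int_0^1\!\!\int_{G(B)}\kappa_w(y)\,\Gamma_{j,t}(y)\,dy\,dt .$$

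By (1), the map $x\mapsto G(b_jx)/b_j$ has bounded derivatives of each positive order. So does its inverse, because $H\succeq I/(2L)$. The chain rule and (1) then give $|\nabla^k\Gamma_{j,t}|\le C_ka_jb_j^{-k}$.

Take $k=2\lceil\sigma+1\rceil$, and let $T$ be the Taylor polynomial of $\Gamma_{j,t}$ at $0$ of degree $k-1$. Then
$$|\Gamma_{j,t}(y)\mathbf 1_{G(B)}(y)-T(y)|\le Ca_j(|y|/b_j)^k\qquad\text{for all }y\in\mathbb R^D.$$
For $|y|<c$ this is Taylor's theorem. For $|y|\ge c$, each of the two terms satisfies the bound separately. Since $\int\kappa_wT=\Gamma_{j,t}(0)$,
$$\Big|A_j(1,1)-\int_0^1\Gamma_{j,t}(0)\,dt\Big|\le Ca_j(w/b_j)^k\le Ca_j2^{-(\sigma+1)u}.\tag{4}$$

**Step 3: Bounds for complex parameters.** Let $\nu_i=(mb_i^{D+2})^{-1/2}$ and $\|\psi\|_*=(P|\psi|^2/m')^{1/2}$. Since $f\le L$,
$$\|\Delta_i\|_*\le C\nu_i,\qquad \|\nabla_x\Delta_i\|_*\le C\nu_i/b_i .$$
The same bounds, with $i=0$, hold for $\nabla\phi_0(x-\cdot)$. The definition of $b_0$ and the hypothesis on $b$ give
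$$b_0^\sigma=\sqrt N\,\nu_0\le Nb.\tag{5}$$

Let $G^\circ$ be the value of $P\Psi_j$ at $\zeta=0$. It is real, and $-\nabla G^\circ=-\nabla g_0\succeq I/(2L)$ on $B$. Changing variables,
$$\int_Bw^{-D}(1+|G^\circ|/w)^{-D-1}dx\le C.\tag{6}$$

Assume $|\zeta|\le2^{u/2}=w/b$, and define two radii
$$\rho=2^{\sigma-1/4},\qquad \rho'=2^{-D/2-5/4}.$$
They satisfy $\sum_i\rho^ib_i^\sigma\le Cb_0^\sigma$ and $\sum_i(\rho')^i\nu_i\le C\nu_0$. By (1) and (5), for $|z|\le\rho$,
$$|P\Psi_j-G^\circ|\le C\frac wb\,b_0^\sigma\le CNw,\qquad |P\nabla_x\Psi_j|\le C+\frac{CNw}{b_j}\le CN.\tag{7}$$
For $|z|\le\rho'$, we also have
$$\|\Psi_j\|_*\le C\frac wb\,\nu_0\le C\sqrt N\,w,\qquad \|\nabla_x\Psi_j\|_*\le\frac{C\sqrt N\,w}{b_j}\le C\sqrt N.\tag{8}$$

Each term in the expansion of a determinant has one entry from each row, and exactly one from the last column. Hence
$$|\det M_j|\le CN^Da_j\quad(|z|\le\rho),\qquad \|\det\widehat M_j\|_2\le CN^D(a_j+\nu_j)\quad(|z|\le\rho').$$

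Now apply Lemma A.2 at the point $G^\circ/w$, to two functions.

- For $|z|\le\rho$, take $U(\xi)=\exp(\mathrm i\xi\cdot(P\Psi_j-G^\circ)/w)$. By (7), we may take $M=e^{CN}$.
- For $|z|\le\rho'$, take $U(\xi)$ to be $e^{-\mathrm i\xi\cdot G^\circ/w}$ times the product in the definition of $\widehat\kappa_j$. By (3), (7) and (8), we may take
$$M=\exp\big(2|P\Psi_j-G^\circ|/w+2\|\Psi_j\|_*^2/w^2\big)\le e^{CN}.$$

Thus $|\kappa_w(P\Psi_j)|$ and $\|\widehat\kappa_j\|_2$ are at most $e^{CN}w^{-D}(1+|G^\circ|/w)^{-D-1}$ on their respective discs. Using (6) and independence,
$$|A_j(z,\zeta)|\le e^{CN}a_j\quad(|z|\le\rho),\qquad \|\widehat A_j(z,\zeta)\|_2\le e^{CN}(a_j+\nu_j)\quad(|z|\le\rho').\tag{9}$$

**Step 4: Truncation.** For $\ell\ge1$, the coefficient of $z^\ell$ in $A_j$ or $\widehat A_j$ vanishes at $\zeta=0$. Apply Cauchy's estimate in $z$, and then Schwarz's lemma on the disc $|\zeta|\le2^{u/2}$. For $\widehat A_j$, apply both to $\mathbb E[X\widehat A_j]$ with $\|X\|_2\le1$ arbitrary. From (9) we obtain, for $\ell\ge1$,
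$$\begin{aligned}
\big|[z^\ell]A_j(z,1)\big|&\le e^{CN}a_j\,2^{-u/2}\rho^{-\ell},\\
\big\|[z^\ell]\widehat A_j(z,1)\big\|_2&\le e^{CN}(a_j+\nu_j)\,2^{-u/2}(\rho')^{-\ell}.
\end{aligned}\tag{10}$$

Recall that $\ell_j=u+\lceil C_1N\rceil$. For $C_1$ large enough, the discarded coefficients satisfy
$$\sum_{\ell>\ell_j}\big|[z^\ell]A_j(z,1)\big|\le a_j2^{-u/2}\rho^{-u}=a_j2^{-(\sigma+1/4)u}.$$
Combine this with (2) and (4), and use $b_j^\sigma2^{-\sigma u}=b^\sigma$. The sum over $j$ is geometric, so
$$|\mathbb E\widehat v_\infty-v(f)|\le Cb^\sigma\big(1+|\tilde x-\theta|/b_0^\sigma\big).\tag{11}$$

For $j\ge1$ we have $a_j\le\sqrt N\nu_j$ and $\nu_j=\nu_J2^{-(D/2+1)u}$. By (9) and (10), the retained coefficients satisfy
$$\sum_{\ell\le\ell_j}\big\|[z^\ell]\widehat A_j(z,1)\big\|_2\le e^{CN}\nu_j\big(1+2^{-u/2}(\rho')^{-u}\big)\le e^{CN}\nu_J2^{-u/4}.$$
The term $\widehat A_0$ does not depend on $z$ and has norm at most $e^{CN}(a_0+\nu_0)$. Also $|r_0(\tilde x)-v(f)|\le Ca_0$. Summing over $j$,
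$$\|\widehat v_\infty-v(f)\|_2\le e^{CN}\big(\nu_J+|\tilde x-\theta|\big).\tag{12}$$

**Step 5: Rare events.** By Lemma A.1, $\|\tilde x-\theta\|_2\le Cb_0^\sigma\le C\sqrt N\nu_J$. Averaging (11) and (12) over good pilots therefore gives the claimed bounds.

The proof of (12) used the accuracy of the pilot only in (6). For an arbitrary pilot, the left side of (6) is at most $Cb^{-D}$. Since $b\ge m^{-2}$, the conditional norm of $\widehat v_\infty$ is always at most $e^{CN}m^C$.

A bad pilot and a Poisson size above $4m'$ each have probability at most $Ce^{-cm}$. By Cauchy–Schwarz, these events add at most $Ce^{CN}m^Ce^{-cm/2}$ to the bias. The same bound covers their contribution to the mean squared error, since $\widehat v=0$ on the second event. For $c_0$ small enough, it is at most $Cm^{-4\sigma}\le Cb^{2\sigma}\le CN\nu_J^2$. This completes the proof. ∎

## B Proofs of Lower Bounds

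### Proof of Theorem 3.3

**Step 1: A two-parameter family.** Since $r$ is Lipschitz and not constant on the cube, it is differentiable with nonzero gradient at some interior point. Move the origin there, and write $\nabla r(0)=c_r\mathbf e$ with $|\mathbf e|=1$ and $c_r>0$.

Fix a smooth, compactly supported, radially nonincreasing density $f_*$ that equals $f_*(0)-\lambda|x|^2/2>0$ on the closed unit ball, with $\lambda>0$. Fix $\psi,\varphi\in C_c^\infty(B(0,1/2))$ such that:

- $\psi$ is odd and equals $\mathbf e\cdot x$ on $B(0,1/4)$;
- $\varphi$ is even, has integral zero, and equals $|x|^2/2$ on $B(0,1/4)$.

For $0<b\le h\le1$ and a small constant $\gamma$, set $\tau=h^\sigma$ and
$$U=\lambda\gamma h^s\psi(\cdot/h),\qquad W=\lambda\gamma b^s\varphi(\cdot/b),\qquad f_{t,\omega}=f_*+tU+\omega W,$$
where $t\in[-1,1]$ and $\omega\in\{0,1\}$.

The perturbations integrate to zero and have $\mathcal H^s$ norm at most $C\gamma$. Hence $f_{t,\omega}$ is a density, and $-\nabla^2f_{t,\omega}\succeq\lambda I/2$ on the unit ball. Outside that ball it is at most its constant value on the unit sphere. It follows that $f_{t,\omega}\in\mathcal F$. Its mode $\theta_{t,\omega}$ satisfies
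$$\theta_{t,0}=\gamma t\tau\,\mathbf e,\qquad |\theta_{t,1}-\theta_{t,0}|\le C\gamma b^\sigma.\tag{13}$$

Put
$$\Sigma=\int U^2/f_*\le C\gamma^2h^q,\qquad \Sigma'=\int W^2/f_*\le C\gamma^2b^q .$$
By parity, $\int UW/f_*=0$. Therefore
$$\int f_{t,\omega}f_{t',\omega'}/f_*=1+tt'\Sigma+\omega\omega'\Sigma'.\tag{14}$$

**Step 2: The effect of the second bump is far from a polynomial.** For an integer $1\le N\le m$, take
$$h=(N/m)^{1/q},\qquad b=\gamma'\tau/N,$$
where the constant $\gamma'$ is small depending on $\gamma$. Let $F(t)=v(f_{t,1})-v(f_{t,0})$. This function is continuous, $F(0)=0$, and $\|F\|_\infty\le C\gamma b^\sigma$ by (13).

At $t_1=b/(8\gamma\tau)=\gamma'/(8\gamma N)$, both modes lie in $B(0,b/4)$, where the densities are quadratic. Explicitly,
$$\theta_{t_1,0}=\frac b8\,\mathbf e,\qquad \theta_{t_1,1}=\frac{b}{8(1-\gamma b^{\sigma-1})}\,\mathbf e .$$
They are at least $\gamma b^\sigma/8$ apart. Since $b\le\gamma'$ is small, $F(t_1)\ge c_r\gamma b^\sigma/16$. For $\sigma>1$ this uses continuity of $\nabla r$, and for $\sigma=1$ it uses differentiability at $0$.

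Let $T$ be a best uniform approximation to $F$ on $[-1,1]$ of degree less than $N$, with error $E$. Then $\|T\|_\infty\le2\|F\|_\infty$. Bernstein's inequality $|T'(t)|\le N\|T\|_\infty/\sqrt{1-t^2}$ gives
$$F(t_1)-F(0)\le2E+4Nt_1\|F\|_\infty\le2E+C\gamma'b^\sigma .$$
For $\gamma'$ small enough, $E\ge cb^\sigma$. By Chebyshev's alternation theorem, there is a signed measure $\mu$ on $N+1$ points of $[-1,1]$, of total variation one, with
$$\int t^k\,d\mu=0\quad(0\le k<N),\qquad \int F\,d\mu=E .$$

**Step 3: The priors.** The positive and negative parts $\mu_\pm$ each have mass $1/2$. Define priors on $(t,\omega)$ by
$$\Pi_\pm=\tfrac12\delta_{(0,0)}+\tfrac12\big(\mu_\pm\otimes\delta_1+\mu_\mp\otimes\delta_0\big),$$
where a subscripted $\delta$ is a point mass. By Step 2 and (13),
$$\delta=E/2\ge c(\tau/N)^\sigma=c\,(m^\sigma N^{q-\sigma})^{-\sigma/q},\qquad \mathrm{Var}_{\Pi_\pm}(v)\le C\tau^2.\tag{15}$$

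We have $Q_+\ge\frac12f_*^{\otimes m}$ and $Q_+-Q_-=\frac12\int(f_{t,1}^{\otimes m}-f_{t,0}^{\otimes m})\,d\mu(t)$. By (14),
$$\begin{aligned}
\chi^2(Q_-\|Q_+)&\le\tfrac12\iint\big[(1+tt'\Sigma+\Sigma')^m-(1+tt'\Sigma)^m\big]\,d\mu(t)\,d\mu(t')\\
&=\tfrac12\sum_{k=N}^m\binom mk\Sigma^k\Big(\int t^kd\mu\Big)^2\big[(1+\Sigma')^{m-k}-1\big].
\end{aligned}$$
For $N=m$ the sum vanishes. Together with (15), this proves the last assertion of the theorem.

In general $m\Sigma\le N/e^2$, so $\binom mk\Sigma^k\le(em\Sigma/k)^k\le e^{-k}$ for $k\ge N$. Also $m\Sigma'\le C\gamma^2m^{1-\sigma}$. For $\gamma$ small, we obtain
$$\chi^2(Q_-\|Q_+)\le m^{1-\sigma}e^{-N}/100.\tag{16}$$

**Step 4: Choice of parameters.** Let $C_2$ be a large constant.

Suppose $K>C_2m^{\sigma-1}$, and take $N=\lceil\Lambda\rceil$. Either $N=m$, or $e^{-N}\le m^{\sigma-1}/K$ and (16) applies. In both cases the divergence is at most $1/(100K)$. Since $m^\sigma\Lambda^{q-\sigma}\le CKm$, (15) gives $\delta\ge c\,\varepsilon(K,m)$. Finally, $\tau\ge m^{-1/2}$, so
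$$\frac{\mathrm{Var}_{\Pi_\pm}(v)}{\delta^2}\le C\tau^{-2(\sigma-1)}N^{2\sigma}\le Cm^{\sigma-1}\Big(1+\log\frac K{m^{\sigma-1}}\Big)^{2\sigma}\le\frac K{400}.$$

Suppose instead $K\le C_2m^{\sigma-1}$. Use Step 1 with $h=(Km)^{-1/q}$, and let $\Pi_+$ and $\Pi_-$ be the point masses at $f_{0,0}$ and $f_{-1,0}$. The variances vanish, and the divergence is $(1+\Sigma)^m-1\le1/(100K)$. Moreover $\delta\ge c_r\gamma h^\sigma/2\ge c\,\varepsilon(K,m)$, because $Km\le C_2m^\sigma$. ∎

## C Proofs of Regret Bounds

### Proof of Theorem 5.1

Write $\varepsilon=\varepsilon(n/K,m)$.

**Upper bound.** We follow the clipping and bonus argument of Zhao, Ito and Li (2025), with a fixed learning rate. Let $z_{i,t}$ be the mean of the estimator under $f_{i,t}$. By Corollary 3.2, $|z_{i,t}-v(f_{i,t})|\le C\varepsilon$, and the second moment of the estimator is at most $V$.

Truncation changes its mean by at most $2\eta V/\sqrt{p_{t,i}}$. Conditionally on the past, therefore,
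$$-z_{i,t}-\frac{4\eta V}{\sqrt{p_{t,i}}}\le\mathbb E\ell_{t,i}\le-z_{i,t},\qquad \mathbb E\ell_{t,i}^2\le\frac{3V}{p_{t,i}}.\tag{17}$$

The standard bound for follow-the-regularized-leader (Lattimore and Szepesvári, 2020, Chapter 28) gives, for every arm $k$,
$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_{t,k}\big)\le\frac{2\sqrt K}\eta+\sum_{t,i}\Big[(p_{t,i}-p_{t+1,i})\ell_{t,i}-\frac{(\sqrt{p_{t,i}}-\sqrt{p_{t+1,i}})^2}{\eta\sqrt{p_{t,i}}}\Big].$$
We have $\eta\sqrt{p_{t,i}}\,\ell_{t,i}\ge-\frac12-2\eta^2V\ge-\frac34$. Maximizing over $\sqrt{p_{t+1,i}}$ bounds each bracket by
$$\frac{\eta\,p_{t,i}^{3/2}\ell_{t,i}^2}{1+\eta\sqrt{p_{t,i}}\,\ell_{t,i}}\le4\eta\,p_{t,i}^{3/2}\ell_{t,i}^2 .$$
Take expectations, and use (17) and $\sum_i\sqrt{p_{t,i}}\le\sqrt K$. This gives
$$\sum_tz_{k,t}-\mathbb E\sum_tz_{I_t,t}\le\frac{2\sqrt K}\eta+16\,\eta Vn\sqrt K\le12\sqrt{VKn}.$$
Hence $\mathcal R(n)\le12\sqrt{VKn}+Cn\varepsilon\le C(\sqrt{Kn}+n\varepsilon)$.

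**Lower bound.** Let $\Pi_\pm$ be any priors with gap $\delta>0$ and $\chi^2(Q_-\|Q_+)\le K/(100n)$. First draw every $f_{i,t}$ independently from $\Pi_-$. Some arm $k$ is then played in at most $n/K\le n/2$ episodes in expectation.

Now draw the densities of arm $k$ from $\Pi_+$ instead. By the chain rule, the relative entropy between the two histories is at most $1/100$. By Pinsker's inequality, arm $k$ is still played in at most $0.6n$ episodes in expectation. The choice $I_t$ is independent of the densities of episode $t$, so the regret averaged over the draw is at least $0.4n\delta$.

Theorem 3.3, with $n/K$ in place of $K$, supplies $\delta\ge c\varepsilon$. For the other term, fix two members of $\mathcal F$ with different values. Let $\Pi_-$ weight them equally, and let $\Pi_+$ move weight $\sqrt{K/n}/30$ to the better one. The divergence condition holds by data processing, and $\delta\ge c\sqrt{K/n}$. Taking the larger of the two bounds completes the proof. ∎
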